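\documentclass{amsart}
\usepackage{amssymb}

\newcommand\ind[1]{\mathbf{1}_{\{#1\}}}
\newcommand\one{\mathbf{1}}
\newcommand\ovl[1]{\overline{#1}}
\newcommand\N{\mathbb{N}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\renewcommand\P{\mathbb{P}}
\newcommand\eps{\varepsilon}
\newcommand\TV{\mathrm{TV}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title[Mean-field limit for intermittent connections]{A short proof of the
mean-field limit for multi-class intermittent connections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Congestion control, multi-class system, propagation of chaos,
coupling, nonlinear stochastic differential equation}

\begin{document}

\begin{abstract}
A short proof is given of the propagation of chaos theorem of Graham and Robert
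for a network shared by several classes of ON-OFF users under TCP-like control.
Two coupled users are compared only until one of them jumps without the other.
The resulting stability estimate holds on any bounded time interval and needs no
exponential or Gaussian moment. The chaotic initial states are assumed uniformly
integrable, and the window of a new connection has finite mean. For Lipschitz
jump rates, no other moment is needed. For loss and termination rates
proportional to the window, the theorem is proved whenever the limit equation
has a unique solution. This is so if the limit initial states and the windows of
new connections have second moments, and an example shows that no moment of
lower order on these windows guarantees uniqueness.
\end{abstract}

\maketitle

\section{Introduction}

Connections sharing a data network interact through the congestion they create.
Under TCP, each of them increases its window steadily and cuts it by a fixed
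factor after a loss, and losses are more frequent when the nodes are heavily
loaded. Graham and Robert modeled this feedback for permanent connections
in~\cite{GR09}, and for users who switch between ON and OFF in~\cite{GR}. The
main result of the latter paper, \cite[Theorem~4.1]{GR}, states that the users of
a large network become independent and follow a nonlinear stochastic
differential equation (SDE).

The difficulty is that the rate and the size of a jump both grow with the
window. The proof in~\cite{GR}, which relies on~\cite{GR09} for its fixed-point
and convergence arguments, applies the Gronwall Lemma to the mean distance
between two coupled users. The size of the window then appears in an exponent.
This calls for exponential or Gaussian moments, and even with these the argument
must be run on a short time interval and restarted. For related equations with
locally Lipschitz coefficients, Erny~\cite{Erny} uses exponential moments,
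truncation and the Osgood Lemma. For a model of neurons, Fournier and
L\"ocherbach~\cite{FL} avoid exponential moments by designing a distance adapted
to the jump rate.

The present proof rests on two observations.
\begin{enumerate}
\item A jump made by both users never increases their distance. A jump made by
only one of them has to be paid for only once, since afterwards the distance can
be bounded by the size of the windows. This size thus enters as a factor, and
not in an exponent.
\item By exchangeability, the empirical mean of a class is, in expectation, at
least as close to its limit as the mean of $m$ tagged users. It is enough to
couple a fixed number of users, and the definition of chaoticity provides such a
coupling at time~$0$.
\end{enumerate}
Lipschitz rates and rates proportional to the window are treated together, and
the time interval is handled in one piece. No result of~\cite{GR09,GR} is used.

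One point in the statement needs care. The only assumption made in~\cite{GR} on
the law $\alpha_k$ of the window of a new connection is a finite mean, see
\cite[Proposition~3.1]{GR}. This is enough for Lipschitz rates. For rates
proportional to the window, the limit equation may then have several solutions,
contrary to \cite[Theorem~3.2]{GR}; a second moment of $\alpha_k$ repairs this.
Theorem~\ref{main} below gives all the conclusions of \cite[Theorem~4.1]{GR},
under weaker assumptions on the initial states, in every case in which the limit
named in that theorem is well defined.

Several ingredients are classical. Coupling with independent copies of the limit
through common noise is the method of Sznitman~\cite{Sznitman}, also followed
in~\cite{GR09,GR}. The contraction due to common jumps of TCP processes is used
by Chafa\"i \emph{et al.}~\cite{CMP}. The first time at which two coupled jump
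processes disagree is a usual tool for total variation bounds, see Durmus
\emph{et al.}~\cite[Section~6]{DGM}, and Monmarch\'e~\cite{Monmarche} for
mean-field equations. Here it is weighted by a bound on the windows, which gives
a quantity akin to the weighted truncated distances of Hairer
\emph{et al.}~\cite{HMS}. Point~2 is a form of the reverse martingale property of
exchangeable averages, see Aldous~\cite{Aldous}.

The model is recalled in Section~\ref{secMod}. The stability estimate and the
limit equation are the subject of Section~\ref{secLimit}, and the mean-field
theorem that of Section~\ref{secMF}. Section~\ref{secHeavy} is needed only when
the rates are proportional to the window and a second moment is infinite.

\section{The network and its Markovian description}\label{secMod}

\subsection{Users, loads, and standing assumptions}

There are $J$ nodes and $K$ classes of users. The state of a user belongs to
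$S=\R_+\cup\{-1\}$: it is $-1$ if the user is OFF, and is its window otherwise.
Let $u\in\R_+^J$ be the vector of the node loads. An OFF user of class $k$ is
activated at rate $\lambda_k(u)$, with a window drawn from a law $\alpha_k$ on
$\R_+$. A window $x\ge0$ grows at speed $a_k(x,u)$, jumps to $r_kx$ at rate
$b_k(x,u)$, where $r_k\in[0,1]$, and jumps to $-1$ at rate $\mu_k(x,u)$. All
these functions are non-negative.

The following assumptions, which are those of~\cite{GR}, hold throughout. The
$a_k$ are bounded and Lipschitz, the $\lambda_k$ are Lipschitz, the means
$\ovl\alpha_k=\int w\,\alpha_k(dw)$ are finite, and one of two cases occurs.
\begin{itemize}
\item \emph{Case $\ell=1$.} All the $b_k$ and $\mu_k$ are Lipschitz.
\item \emph{Case $\ell=2$.} For all $k$, $b_k(x,u)=x\beta_k(u)$ and
$\mu_k(x,u)=x\nu_k(u)$, with $\beta_k$ and $\nu_k$ Lipschitz.
\end{itemize}
Only one consequence of this alternative is used: there is a constant $L$ such
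that, for $f=b_k$ or $f=\mu_k$ and $x,y\ge0$,
\begin{equation}\label{lip}
|f(x,u)-f(y,v)|\le L(1+\|u\|)\,|x-y|+L(1+y)^{\ell-1}\|u-v\|\,.
\end{equation}

\subsection{Notations and conventions}

The maximum norm is denoted by $\|\cdot\|$, and
$\|v\|_T=\sup_{t\le T}\|v(t)\|$. The sum of $\|v(0)\|$ and of the total
variation of $v$ on $[0,T]$ is denoted by $\TV_T(v)$. The functions $a_k$, $b_k$
and $\mu_k$ are set to $0$ at $x=-1$, and
$\lambda_k(x,u)=\lambda_k(u)\ind{x=-1}$.

All Poisson processes are Poisson with respect to one filtration
$(\mathcal F_t)$, and initial states are $\mathcal F_0$-measurable. A \emph{load}
is a predictable $\R_+^J$-valued process with locally bounded paths. Constants
$C$ may change from line to line. They never depend on the number of users, or
on the number $m$ of tagged users.

\subsection{A user driven by a given load}

Let $\mathcal A$, $\mathcal N$ and $\mathcal D$ be independent Poisson point
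processes, the first on $\R_+^3$ with intensity $\alpha_k(dw)\,dz\,dt$, the
others on $\R_+^2$ with intensity $dz\,dt$. A class $k$ user driven by a load
$u$ solves
\begin{equation}\label{driven}
\begin{aligned}
dX(t)={}&a_k(X(t),u(t))\,dt
+\int(1+w)\ind{z<\lambda_k(X(t-),u(t))}\,\mathcal A(dw,dz,dt)\\
&-(1-r_k)X(t-)\int\ind{z<b_k(X(t-),u(t))}\,\mathcal N(dz,dt)\\
&-(1+X(t-))\int\ind{z<\mu_k(X(t-),u(t))}\,\mathcal D(dz,dt)\,.
\end{aligned}
\end{equation}
An atom of one of the point processes is \emph{accepted} by $X$ if the
corresponding indicator equals $1$. All upward moves are accounted for in
\[
H(t)=1+X(0)^++t\sup a_k
+\int_0^t\!\!\int(1+w)\ind{z<\lambda_k(u(s))}\,\mathcal A(dw,dz,ds)\,,
\]
in the sense that
\begin{equation}\label{env}
H-X\text{ and }H-X^+\text{ are non-decreasing,}\qquad 1+X^+\le H\,.
\end{equation}
Hence the rates are bounded \emph{a priori} on $[0,T]$ by a finite random
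variable, and only finitely many atoms matter. Between them, \eqref{driven} is a
Lipschitz differential equation. It therefore has a unique solution, constructed
path by path, which is denoted by $\phi_k(X(0),u)$.

\subsection{The interacting system and its scaling}

Class $k$ has $N_k$ users. Let $N=(N_1,\dots,N_K)$ and $|N|=N_1+\dots+N_K$. The
users have independent triples of Poisson processes, and $\phi_{n,k}$ is the
solution map built on the triple of the $n$-th user of class $k$. Given a matrix
$(A_{jk})$ with non-negative entries, the rescaled system of~\cite{GR} is
\begin{equation}\label{sde}
W^N_{n,k}=\phi_{n,k}\bigl(W^N_{n,k}(0),U^N_-\bigr)\,,
\qquad
U^N_j(t)=\frac1{|N|}\sum_{k=1}^KA_{jk}\sum_{n=1}^{N_k}W^N_{n,k}(t)^+\,,
\end{equation}
where $U^N_-(t)=U^N(t-)$.

\begin{proposition}\label{system}
For integrable initial states, \eqref{sde} has a pathwise unique solution, and
for every $T$ there is a constant $C$ such that
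\[
\E\bigl[\TV_T(U^N)\bigr]\le C\Bigl(1+\max_{n,k}\E\bigl[W^N_{n,k}(0)^+\bigr]\Bigr)\,.
\]
\end{proposition}

\begin{proof}
Let $\ovl H$ be the average of the processes $H$ of the $|N|$ users.
By~\eqref{env}, $\|U^N\|_t\le\TV_t(U^N)\le C\ovl H(t)$. Until the time $T_M$ at
which $\ovl H$ reaches or exceeds $M$, the rates are bounded and the solution is
uniquely constructed from jump to jump. Since $\lambda_k$ grows at most linearly,
\[
\E\,\ovl H(t\wedge T_M)\le\E\,\ovl H(0)+C\,\E\int_0^{t\wedge T_M}\ovl H(s)\,ds\,.
\]
Thus $\E\,\ovl H(T\wedge T_M)\le e^{CT}\,\E\,\ovl H(0)$. It follows that
$T_M\to\infty$ a.s.\ as $M\to\infty$, and the bound holds by monotone
convergence.
\end{proof}

\section{Stability and the nonlinear limit process}\label{secLimit}

\subsection{Coupling until the first disagreement}

Everything that follows depends on the next estimate. Only the first of the two
loads has to be bounded, and the weight $\Gamma$ does not involve the second
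user.

\begin{proposition}\label{key}
Fix a class $k$ and $T,R\ge0$. Let $u$ and $v$ be loads with $\|u\|_T\le R$, and
let $X=\phi_k(X(0),u)$ and $Y=\phi_k(Y(0),v)$ be built on the same Poisson
processes from integrable initial states. With
$\lambda^*=\max\{\lambda_k(x):x\in\R_+^J,\ \|x\|\le R\}$, set
\begin{align*}
G(t)&=1+X(0)^++t\sup a_k
+\int_0^t\!\!\int(1+w)\ind{z<\lambda^*}\,\mathcal A(dw,dz,ds)\,,
\qquad\Gamma=G(T)\,,\\
\Delta(t)&=|X(0)-Y(0)|+\int_0^t\|u(s)-v(s)\|\,ds\,.
\end{align*}
There is a constant $C$, depending only on $T$, $R$ and the parameters of the
model, such that
\begin{equation}\label{stab}
\E\|X-Y\|_t\le C\,\E\Bigl[\Delta(t)+\min\bigl(\Gamma,\Gamma^\ell\Delta(t)\bigr)\Bigr]\,,
\qquad t\le T\,.
\end{equation}
\end{proposition}

\begin{proof}
The index $k$ is dropped. Call an atom \emph{discordant} if it is accepted by
exactly one of $X$ and $Y$. Such atoms occur at rate
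\[
q(s)=\sum_{f=\lambda,b,\mu}\bigl|f(X(s),u(s))-f(Y(s),v(s))\bigr|\,.
\]
Let $\tau>0$ be the time of the first one, and define the stopping times
\[
\sigma=\inf\{s\ge0:G(s)^{\ell-1}\Delta(s)\ge1\}\,,\qquad\rho=\tau\wedge\sigma\,.
\]

\emph{Before $\rho$.} Let $s<\rho$ and $s\le t$. Since $\Delta(0)<1$, the users
start both ON or both OFF, and this persists up to time $s$. A common jump
multiplies $X-Y$ by $r$ or by $0$. As $a$ is Lipschitz, the Gronwall Lemma
applied to each path gives
\begin{equation}\label{before}
|X(s)-Y(s)|\le C\Delta(s)\,.
\end{equation}
In particular $1+Y(s)^+\le CG(s)$, and \eqref{lip} yields
\[
q(s)\le C\Delta(s)+CG(s)^{\ell-1}\|u(s)-v(s)\|\,.
\]
Since $G\ge1$ and $\Delta$ are non-decreasing, the integral of $q$ over $[0,s]$
is at most $CG(s)^{\ell-1}\Delta(s)$. By the definition of $\sigma$,
\begin{equation}\label{hazard}
\int_0^{t\wedge\rho}q(s)\,ds\le C\min\bigl(1,\Gamma^{\ell-1}\Delta(t)\bigr)\,.
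\end{equation}

\emph{After $\rho$.} By \eqref{env}, on $[0,t]$ both $1+X$ and $1+Y$ lie between
$0$ and $\Gamma+\Delta(0)+B$, where
\[
B=\int_0^t\!\!\int(1+w)\ind{\lambda^*\le z<\lambda(v(s))}\,\mathcal A(dw,dz,ds)\,.
\]
Together with \eqref{before}, this gives
\begin{equation}\label{split}
\|X-Y\|_t\le C\Delta(t)+B+\Gamma\ind{\sigma\le t}+\Gamma\one_F\,,
\qquad F=\{\tau\le t\wedge\sigma\}\,.
\end{equation}
Here $\E B\le C\,\E\Delta(t)$, because $\lambda$ is Lipschitz and
$\lambda(u(s))\le\lambda^*$. Moreover $\sigma\le t$ implies
$\Gamma^{\ell-1}\Delta(t)\ge1$, so that
$\Gamma\ind{\sigma\le t}\le\min(\Gamma,\Gamma^\ell\Delta(t))$.

\emph{The cost of the first discordant atom.} The process $G\ge1$ is a
martingale plus a constant multiple of time, so optional stopping gives
$\E[\Gamma\one_F]\le C\,\E[G(\tau)\one_F]$. On $F$, there is a discordant atom at
time $\tau\in(0,t\wedge\rho]$. The jump of $G$ at that time is at most $1+w$ if
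this is an atom of $\mathcal A$ with mark $w$, and is $0$ otherwise. Compensating
the sum over the discordant atoms in $(0,t\wedge\rho]$, and then
using~\eqref{hazard},
\[
\E[G(\tau)\one_F]\le\E\int_0^{t\wedge\rho}\bigl(G(s)+1+\ovl\alpha\bigr)q(s)\,ds
\le C\,\E\min\bigl(\Gamma,\Gamma^\ell\Delta(t)\bigr)\,.
\]
Taking expectations in \eqref{split} ends the proof.
\end{proof}

\subsection{Existence and uniqueness}

The limit process $W=(W_k,1\le k\le K)$ solves the nonlinear SDE
\begin{equation}\label{nlsde}
W_k=\phi_k(W_k(0),u_W)\,,\qquad
u_{W,j}(t)=\sum_{k=1}^KA_{jk}\,p_k\,\E\bigl[W_k(t)^+\bigr]\,,
\end{equation}
where $(p_k)$ is a probability vector, the classes have independent Poisson
processes, and $u_W$ is locally bounded. For a deterministic load $v$, let
\[
\psi_k(v)(t)=\E\bigl[\phi_k(W_k(0),v)(t)^+\bigr]\,,\qquad
\Psi(v)_j=\sum_{k=1}^KA_{jk}\,p_k\,\psi_k(v)\,.
\]
The solutions of \eqref{nlsde} correspond one-to-one to the fixed points of
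$\Psi$.

\begin{theorem}\label{wellposed}
If the $\alpha_k$ and $W(0)$ have moments of order $\ell$, then \eqref{nlsde}
has a pathwise unique solution $W$ starting at $W(0)$. For any solution $W'$
with the same Poisson processes and an integrable initial state,
\begin{equation}\label{cont}
\E\|W-W'\|_T\le C\,\E\bigl[(1+\|W(0)\|)^\ell\,\|W(0)-W'(0)\|\bigr]\,,
\end{equation}
where $C$ depends only on $T$, the parameters, and the law of $W(0)$.
\end{theorem}

\begin{proof}
By \eqref{env}, there is a constant $c$ such that
$\|\Psi(v)(t)\|\le c+c\int_0^t(1+\|v(s)\|)\,ds$. Hence $\Psi$ preserves the set
of loads satisfying $1+\|v(t)\|\le(1+c)e^{ct}$ for all $t$. When $X(0)=W_k(0)$,
the weight $\Gamma$ is the sum of $W_k(0)^+$, a constant, and an independent
compound Poisson variable, so that
$\E[\Gamma^\ell\mid\mathcal F_0]\le C(1+\|W(0)\|)^\ell$. For $v$ and $v'$ in the
above set, \eqref{stab} therefore gives
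\[
\|\Psi(v)-\Psi(v')\|_t\le C\int_0^t\|v(s)-v'(s)\|\,ds\,,\qquad t\le T\,.
\]
The Picard iterates starting from $0$ thus converge, uniformly on each $[0,T]$,
to a fixed point. Next, \eqref{stab} with $u=u_W$ and $v=u_{W'}$ bounds
$\E\|W-W'\|_t$ by the right-hand side of \eqref{cont} plus
$C\int_0^t\E\|W-W'\|_s\,ds$, which is finite by~\eqref{env}. The Gronwall Lemma
yields \eqref{cont}, and hence uniqueness.
\end{proof}

\section{Mean-field limit theorem for chaotic initial data}\label{secMF}

The following notions are those of~\cite{GR09,GR}.

\begin{definition}
A family $(Z^N_{n,k},1\le n\le N_k,1\le k\le K)$ is \emph{multi-exchangeable} if
relabeling the users inside each class preserves its law. It is
$P_1\otimes\cdots\otimes P_K$-\emph{multi-chaotic} if, for each $m$, the law of
$(Z^N_{n,k},n\le m,k\le K)$ converges weakly to
$P_1^{\otimes m}\otimes\cdots\otimes P_K^{\otimes m}$ as $\min_kN_k\to\infty$.
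\end{definition}

For processes, weak convergence refers to bounded measurable functionals which
are continuous for uniform convergence on compact sets.

\begin{theorem}\label{main}
In addition to the standing assumptions, suppose that:
\begin{enumerate}
\item $N$ runs through a sequence along which $N_k\to\infty$ and
$N_k/|N|\to p_k$ for each $k$;
\item the initial states $(W^N_{n,k}(0))$ are multi-exchangeable,
$P_{1,0}\otimes\cdots\otimes P_{K,0}$-multi-chaotic, and uniformly integrable;
\item either \textup{(a)} the $\alpha_k$ and $P_{k,0}$ have moments of order
$\ell$ or, more generally, \textup{(b)}~the SDE \eqref{nlsde} with initial law
$P_{1,0}\otimes\cdots\otimes P_{K,0}$ has a unique solution.
\end{enumerate}
Let $W$ be this solution and $P_W=P_{W_1}\otimes\cdots\otimes P_{W_K}$ its law.
Then the processes $(W^N_{n,k})$ solving \eqref{sde} are multi-exchangeable and
$P_W$-multi-chaotic, and for all $k$ and $T$,
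\begin{equation}\label{means}
\lim_{N\to\infty}\E\biggl[\,\sup_{t\le T}\biggl|
\frac1{N_k}\sum_{n=1}^{N_k}W^N_{n,k}(t)-\E[W_k(t)]\biggr|\,\biggr]=0\,.
\end{equation}
In particular, $(W^N_{n,k},1\le k\le K)$ converges in law to $W$ for each $n$.
\end{theorem}

\begin{remark}
Condition~\textup{(C)} of~\cite{GR} asks for a uniform exponential moment of the
initial states if $\ell=1$, and a uniform Gaussian moment if $\ell=2$. It implies
uniform integrability, and gives $P_{k,0}$ moments of all orders.
Assumption~\textup{(3a)} is automatic if $\ell=1$. If $\ell=2$,
Assumption~\textup{(3b)} is implicit in \cite[Theorem~4.1]{GR}, whose conclusion
refers to the solution of \eqref{nlsde}; it can fail, see
Proposition~\ref{example}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{main}]
Multi-exchangeability follows from the symmetry of \eqref{sde} and pathwise
uniqueness. Fix $T$. Below, $o(1)$ denotes a term which vanishes as
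$N\to\infty$, uniformly in $t\le T$, all other indices being fixed.

\emph{Step 1: coupling.} Set $W^N_{n,k}(0)=-1$ for $n>N_k$. Multi-chaoticity
means that these arrays converge in law, in the Polish space $(S^K)^{\N}$, to an
array of independent variables $X_{n,k}(0)$ with laws $P_{k,0}$. By the Skorohod
representation theorem \cite[Theorem~6.7]{Billingsley}, the convergence may be
assumed almost sure. By uniform integrability,
\[
\delta^N_{n,k}:=|W^N_{n,k}(0)-X_{n,k}(0)|\longrightarrow0
\quad\text{a.s.\ and in }L^1\,.
\]
Take the Poisson processes independent of all these variables, and the same for
all $N$. Let
\[
u=u_W\,,\qquad X_{n,k}=\phi_{n,k}(X_{n,k}(0),u)\,,\qquad
I^N(t)=\int_0^t\|U^N(s)-u(s)\|\,ds\,.
\]
The $X_{n,k}$ are independent with laws $P_{W_k}$, and $\E I^N(T)<\infty$ by
Proposition~\ref{system}. Apply Proposition~\ref{key} to $X_{n,k}$ and
$W^N_{n,k}$, with $R=\|u\|_T$ and $\Delta=\delta^N_{n,k}+I^N$. The weights
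$\Gamma_{n,k}=G_{n,k}(T)$ are integrable, are i.i.d.\ within each class, and do
not depend on $N$. The contribution of $\delta^N_{n,k}$ to the minimum vanishes
by dominated convergence, and hence
\begin{equation}\label{one}
\E\|W^N_{n,k}-X_{n,k}\|_t\le
C\,\E\Bigl[I^N(t)+\min\bigl(\Gamma_{n,k},\Gamma_{n,k}^\ell I^N(t)\bigr)\Bigr]+o(1)\,.
\end{equation}

\emph{Step 2: reduction to $m$ users.} The mean of $M$ terms is the average of
the means over all subsets of size $m\le M$. For exchangeable variables or
processes $Z_1,\dots,Z_M$ and a norm $\|\cdot\|$, it follows that
\begin{equation}\label{sub}
\E\biggl\|\frac1M\sum_{n=1}^MZ_n\biggr\|\le\E\biggl\|\frac1m\sum_{n=1}^mZ_n\biggr\|\,.
\end{equation}
Thus, for $f(x)=x$ or $f(x)=x^+$, and $m\le N_k$,
\begin{equation}\label{tag}
\E\biggl\|\frac1{N_k}\sum_{n=1}^{N_k}f(W^N_{n,k})-\E f(W_k)\biggr\|_t
\le\frac1m\sum_{n=1}^m\E\|W^N_{n,k}-X_{n,k}\|_t+\eps_m\,,
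\end{equation}
where
\[
\eps_m=\max_{k,f}\,\E\biggl\|\frac1m\sum_{n=1}^mf(X_{n,k})-\E f(W_k)\biggr\|_T\,.
\]
The usual Glivenko--Cantelli argument shows that $\eps_m\to0$. Indeed,
$f(X_{n,k})$ is the difference of the non-decreasing integrable processes
$G_{n,k}$ and $G_{n,k}-f(X_{n,k})$. These have no fixed jump time, so their
expectations are continuous. For each of them, the law of large numbers on a
fine finite grid extends to $[0,T]$ by monotonicity.

\emph{Step 3: convergence of the load.} By \eqref{tag} for $f(x)=x^+$,
\eqref{one}, and $N_k/|N|\to p_k$,
\begin{equation}\label{loop}
\E\|U^N(t)-u(t)\|\le C\,\E I^N(t)+C\sum_{k=1}^K\E\,Q^N_{m,k}(t)+C\eps_m+o(1)\,,
\end{equation}
where
\[
Q^N_{m,k}(t)=\frac1m\sum_{n=1}^m\min\bigl(\Gamma_{n,k},\Gamma_{n,k}^\ell I^N(t)\bigr)
\le\min\bigl(1,I^N(t)\bigr)\,\frac1m\sum_{n=1}^m\Gamma_{n,k}^\ell\,.
\]
Under (3a), the $\Gamma^\ell_{n,k}$ are integrable, and
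\[
\E\,Q^N_{m,k}(t)\le\E\bigl[\Gamma^\ell_{1,k}\bigr]\,\E I^N(t)
+\E\biggl|\frac1m\sum_{n=1}^m\Gamma_{n,k}^\ell-\E\bigl[\Gamma^\ell_{1,k}\bigr]\biggr|\,,
\]
where the last term vanishes as $m\to\infty$ by the law of large numbers. If
only (3b) is assumed, then $\E\,Q^N_{m,k}(t)=o(1)$ by Proposition~\ref{heavy}
below and dominated convergence. In either case, integrating \eqref{loop} gives
\[
\E I^N(t)\le C\int_0^t\E I^N(s)\,ds+\eps'_m+o(1)\,,\qquad
\lim_{m\to\infty}\eps'_m=0\,.
\]
By the Gronwall Lemma, $\limsup_N\E I^N(T)\le e^{CT}\eps'_m$ for every $m$, so
that $\E I^N(T)\to0$.

Now \eqref{one} and dominated convergence give
\begin{equation}\label{strong}
\lim_{N\to\infty}\E\|W^N_{n,k}-X_{n,k}\|_T=0
\end{equation}
for all $n$, $k$ and $T$. This proves multi-chaoticity, since the $X_{n,k}$ are
independent. Finally, \eqref{means} follows from \eqref{tag} for $f(x)=x$, by
letting $N$ and then $m$ go to infinity.
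\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{main}, the empirical measure
$\Lambda^N_k=N_k^{-1}\sum_n\delta_{W^N_{n,k}}$ converges in probability to
$P_{W_k}$, for the weak topology of laws on the Skorohod space.
\end{corollary}

\begin{proof}
For a bounded continuous functional $F$, \eqref{sub} and \eqref{strong} give
\[
\limsup_N\E\bigl|\langle F,\Lambda^N_k\rangle-\E F(W_k)\bigr|\le\sup|F|/\sqrt m
\]
for every $m$. Apply this to a countable convergence-determining family.
\end{proof}

\section{Windows with infinite variance}\label{secHeavy}

This section deals with the case $\ell=2$ when Assumption (3a) fails.

\subsection{An example with several solutions}

The window of a permanent connection never exceeds $X(0)+t\sup a_k$, so its
moments are controlled by those of the initial state. Activations destroy this
bound, and uniqueness may be lost as a result.

\begin{proposition}\label{example}
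For every $p\in[1,2)$, there is a model satisfying the standing assumptions with
$\ell=2$, in which the $\alpha_k$ have moments of order $p$, and for which
\eqref{nlsde} has infinitely many solutions with the same deterministic initial
state.
\end{proposition}

\begin{proof}
Let $J=K=2$ and $p_1=p_2=1/2$, and let $A$ be twice the identity, so that
$u_{W,k}=\E[W_k^+]$. Class~2 is a clock: $W_2(0)=0$, $a_2=1$,
$\alpha_2=\delta_0$, and its jump rates vanish. Thus $W_2(t)=t$. For class~1,
choose $\gamma\in(p,2)$ and set
\begin{gather*}
W_1(0)=-1\,,\qquad a_1=\beta_1=0\,,\qquad
\alpha_1(dw)=\gamma w^{-\gamma-1}\ind{w\ge1}\,dw\,,\\
\lambda_1(u)=(1-u_2)^+\,,\qquad
\nu_1(u)=\min\bigl((u_2-1)^+,(c-u_1)^+\bigr)\,,
\end{gather*}
where $c=\kappa\,\ovl\alpha_1$, and $\kappa=1-e^{-1/2}$ is the probability of an
activation before time $1$. There is no termination before time $1$, and no
activation afterwards. For a deterministic load $u$ with $u_2(t)=t$, it follows
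that $\psi_1(u)$ does not depend on $u_1$ on $[0,1]$, and that for $t\ge1$
\[
\psi_1(u)(t)=c-g\Bigl(\int_1^t\nu_1(u(s))\,ds\Bigr)\,,\qquad
g(x)=\kappa\int w\,(1-e^{-wx})\,\alpha_1(dw)\,.
\]
The function $g$ is continuous and increasing, with $g(0)=0$ and $g\le c$.
Restricting the integral to $w\ge1/x$ gives $g(x)\ge c(1-e^{-1})x^{\gamma-1}$ for
$0<x\le1$, so that $1/g$ is integrable at $0$. For any $t_0\ge1+c$, define
$\theta(t)\ge0$ by
\[
\int_0^{\theta(t)}\frac{dx}{g(x)}=(t-t_0)^+\,.
\]
Let $u_1$ be the common value of $\psi_1$ on $[0,1]$, and let
$u_1(t)=c-g(\theta(t))$ for $t\ge1$. Then
$\nu_1(u(t))=g(\theta(t))=\theta'(t)$ for $t\ge1$, and hence $\Psi(u)=u$.
Distinct values of $t_0$ give distinct fixed points.
\end{proof}

\subsection{Convergence of the load under uniqueness}

It remains to prove the fact used in Step~3 under Assumption (3b). The argument
is of the compactness-uniqueness type~\cite{Sznitman}, applied to the load alone.

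\begin{proposition}\label{heavy}
Under Assumptions \textup{(1)}, \textup{(2)} and \textup{(3b)} of
Theorem~\ref{main}, $I^N(T)\to0$ in probability for every $T$.
\end{proposition}

\begin{proof}
The coupling of Step~1 is kept. Fix $T$ and $R$. For every $M\ge1$,
\[
\min(\Gamma,\Gamma^\ell\Delta)\le\Gamma\ind{\Gamma>M}+M^\ell\Delta\,.
\]
Taking the infimum over $M$ in \eqref{stab} gives a concave non-decreasing
function $\omega$, with $\omega(0)=\omega(0+)=0$, such that
\begin{equation}\label{modulus}
\E\|X-Y\|_T\le\omega\bigl(\E\Delta(T)\bigr)
\end{equation}
whenever $X(0)$ has law $P_{k,0}$ and the load of $X$ is bounded by $R$ on
$[0,T]$. In particular, $\|\psi_k(v)-\psi_k(v')\|_T\le\omega(\int_0^T\|v-v'\|\,ds)$
if $\|v\|_T\le R$.

\emph{The load is almost a fixed point.} Below, $\psi_k(U^N)$ and $\Psi(U^N)$
denote the deterministic maps $\psi_k$ and $\Psi$ evaluated at the random path
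$U^N$. Let $h>0$. Define $V^N(0)=0$ and, on each interval $(ih,(i+1)h]$, let
$V^N$ be $U^N(ih)$ with its coordinates truncated at $R$ and rounded down to
multiples of $h$. This is a load, and its paths on $[0,T]$ belong to a finite set
$\mathcal V$ which does not depend on $N$. By Proposition~\ref{system},
\[
\E\int_0^T\|V^N-U^N_-\wedge R\|\,ds\le h\bigl(T+\E[\TV_T(U^N)]\bigr)\le Ch\,.
\]
On the event $E_R=\{\|U^N\|_T\le R\}$, the users are driven by $U^N_-\wedge R$ up
to time~$T$. Since $U^N$ is invariant under relabeling inside the classes,
\eqref{sub} reduces the mean below to $m$ users. Replace then $U^N_-\wedge R$ by
$V^N$, and $W^N_{n,k}(0)$ by $X_{n,k}(0)$, using \eqref{modulus} and the Jensen
inequality. For $t\le T$, this gives
\begin{multline*}
\E\biggl[\one_{E_R}\biggl|\frac1{N_k}\sum_{n=1}^{N_k}W^N_{n,k}(t)^+
-\psi_k(U^N)(t)\biggr|\biggr]
\le2\,\omega\Bigl(Ch+\max_{n\le m}\E\,\delta^N_{n,k}\Bigr)\\
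+\sum_{v\in\mathcal V}\E\biggl|\frac1m\sum_{n=1}^m
\phi_{n,k}(X_{n,k}(0),v)(t)^+-\psi_k(v)(t)\biggr|\,.
\end{multline*}
Integrate over $[0,T]$, and let $N\to\infty$, then $m\to\infty$, then $h\to0$.
The right-hand side vanishes, by the law of large numbers for each $v$. Now
$\P(E_R^c)\le C/R$ with $C$ independent of $R$, by Proposition~\ref{system}, and
$N_k/|N|\to p_k$. Therefore $d(U^N,\Psi(U^N))\to0$ in probability, where
\[
d(v,v')=\sum_{T\ge1}2^{-T}\min\Bigl(1,\int_0^T\|v-v'\|\,ds\Bigr)\,.
\]

\emph{Almost fixed points are close to $u$.} Let $\eta>0$. By
Proposition~\ref{system}, there are constants $c_T$ such that each $U^N$ belongs,
with probability at least $1-\eta$, to
\[
\mathcal K=\{v:\R_+\to\R_+^J\;:\;\TV_T(v)\le c_T\text{ for all integers }T\ge1\}\,.
\]
Identify functions which agree almost everywhere. The set $\mathcal K$ is compact
for $d$ by the Helly selection theorem, and $\Psi$ is continuous on it
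by~\eqref{modulus}. If $d(v,\Psi(v))=0$, then $\Psi(v)$ is a fixed point of
$\Psi$, so that $d(v,u)=0$ by (3b). Hence $d(v,\Psi(v))$ is bounded away from $0$
on the compact set $\{v\in\mathcal K:d(v,u)\ge\eta\}$. It follows that
$\limsup_N\P(d(U^N,u)\ge\eta)\le\eta$, and $\eta$ is arbitrary.
\end{proof}

\end{document}
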